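# Energy and speed limits for quantum annealing in spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum annealing was recently found numerically to outpace simulated annealing in some mixed spherical $p$-spin models, leaving open whether it has an advantage over classical algorithms in general. We address this by proving theorems about the equations that govern the thermodynamic limit at size-independent runtime $\tau$. No schedule passes the classical algorithmic threshold. If each interaction order may have its own schedule, this threshold is exactly the infimum of the attainable energies. In every model, the linear ramp ends at least $c\tau^{-2/3}$ above it, so a classical algorithm reaches a lower energy with $O(\tau^{2/3})$ gradient evaluations. In every model containing a two-spin term, $O(\tau^{1/3})$ evaluations beat the linear ramp, and $O(\tau)$ evaluations beat every schedule that does not reverse the sign of that term. For arbitrary models and schedules, the speedup is at most quadratic. For pulsed schedules, we also prove that the equations give the large-size limit of the Schrödinger dynamics.

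---

*Introduction*—Baldwin [1] recently studied quantum annealing (QA) as an approximate optimizer of spherical $p$-spin glasses, working directly in the thermodynamic limit. In mixed models, classical protocols can descend below the traditional threshold energy [2]. Baldwin found that QA does so as well, in some cases with a fitted decay exponent nearly twice that of simulated annealing. That work treats one quantum schedule, and it leaves two basic questions open. How low can QA go when the schedule is arbitrary? Does its advantage survive comparison with better classical algorithms?

The classical benchmark is the algorithmic threshold $\epsilon_{\rm alg}$. It is reached by Hessian descent [3] and by message passing [4], and no Lipschitz algorithm passes it [5]. The quantum results that we know of concern Ising spins. Overlap-gap arguments obstruct shallow circuits on certain models with even interactions [6,7]. The quantum approximate optimization algorithm (QAOA) has been reported to approach the Sherrington–Kirkpatrick ground state, with no bound on the depth [8]. Rates of convergence, and comparisons with classical dynamics, have been studied numerically [9,10].

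Here we prove that, within the equations of Ref. [1], no schedule passes $\epsilon_{\rm alg}$, while schedules that address each interaction order separately come arbitrarily close. We then bound the speed of approach. Counting gradient evaluations, a classical algorithm is polynomially faster than the linear ramp in every model. If the model has a two-spin term, no schedule that preserves the sign of that term has any scaling advantage.

Some of the ideas have precedents. Our bound on the energy follows a classical strategy: passing the threshold would lead to a stable well, and stable algorithms cannot find such wells [11,12]. Our vector form of the dynamics is a spherical counterpart of the spin-boson mapping of Ref. [9]. The exponent $1/3$ is known for the linear annealing of a single harmonic oscillator [13].

*Models*—Let $H_0=\sum_{p\ge2}H_p$ be a finite, nonzero sum of independent centered Gaussian homogeneous polynomials on $\mathbb R^N$, with

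$$
\mathbb E[H_p(x)H_p(y)]=N\xi_p(x\cdot y/N),\qquad \xi_p(q)=\tfrac12a_pq^p .
$$

Thus $\xi=\sum_p\xi_p$ equals $f/2$ in the notation of Ref. [1]. The annealer starts in the state $\propto e^{-|x|^2/4}$ and evolves under

$$
H(t)=\sum_p s_p(t)H_p(\hat X)+\frac{\Gamma(t)}2\sum_j\hat P_j^2+\frac{z(t)}2\sum_j\hat X_j^2, \tag{1}
$$

where $z(t)$ enforces the spherical constraint.

A *schedule* consists of bounded, piecewise continuous functions $s_p(t)\in[-1,1]$ and $\Gamma(t)\ge0$ on $[0,\tau]$, independent of $N$ and of the disorder. They need not be monotone, and $\Gamma$ may be arbitrarily large. The *linear ramp* of Ref. [1] has $s_p=t/\tau$ and $\Gamma=1-t/\tau$. A schedule is *pulsed* if it consists of finitely many kicks ($\Gamma=0$) and drifts (all $s_p=0$).

The limit $N\to\infty$ is described by correlation and response functions $C$ and $R$ [1,14]. For $t\ge u$, put

$$
Q=C-\tfrac i2R,\qquad \Xi(t,u)=\sum_ps_p(t)s_p(u)\,\xi_p'(Q(t,u)),\qquad \Sigma=-2\,\mathrm{Im}\,\Xi .
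$$

In first-order form, the equations for $t\ge t'$ are $\partial_tC=\Gamma\widetilde C$, $\partial_tR=\Gamma\widetilde R$, and

$$
\begin{aligned}
\partial_t\widetilde C(t,t')&=-zC(t,t')+\int_0^t\!\Sigma(t,u)C(u,t')\,du+\int_0^{t'}\!\mathrm{Re}\,\Xi(t,u)\,R(t',u)\,du,\\
\partial_t\widetilde R(t,t')&=-zR(t,t')+\int_{t'}^t\!\Sigma(t,u)R(u,t')\,du,\\
z&=\Gamma K+\int_0^t(\Sigma C+R\,\mathrm{Re}\,\Xi)(t,u)\,du,\\
\dot K&=2\int_0^t(\Sigma\widetilde C+\widetilde R\,\mathrm{Re}\,\Xi)(t,u)\,du .
\end{aligned}\tag{2}
$$

Here $C$ is symmetric, and at equal times $C=\widetilde R=1$ and $R=\widetilde C=0$. The mean squared momentum $K$ starts at $1/4$. The energy density is

$$
\epsilon(t)=2\sum_p\int_0^ts_p(u)\,\mathrm{Im}\,\xi_p(Q(t,u))\,du. \tag{3}
$$

When all $s_p$ agree, these are the equations of Ref. [1]. Our results on QA are statements about Eqs. (2) and (3). For pulsed schedules, Sec. S6 proves that $\mathbb E\langle H_0\rangle/N$ converges to Eq. (3) under the Schrödinger evolution. For other schedules, we take the equations as the definition of the limit.

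*Algorithmic threshold*—Define

$$
\phi(q)=\sqrt{\xi''(q)},\qquad A(q)=\int_0^q\phi(q')\,dq',\qquad \epsilon_{\rm alg}=-A(1).
$$

In the pure model $f=Q^p$, this equals the usual threshold $\epsilon_{\rm th}=-\sqrt{2(p-1)/p}$. For the model $f=Q^3+Q^{14}$ highlighted in Ref. [1], $\epsilon_{\rm alg}\approx-2.06$ while $\epsilon_{\rm th}\approx-1.91$. We measure performance by the residual energy

$$
\delta(t)=\epsilon(t)-\epsilon_{\rm alg}.
$$

The classical competitor is the algorithm of Ref. [4]. A short calculation (Sec. S5) shows that, with $k$ evaluations of $\nabla H_0$, it returns a point on the sphere whose limiting residual energy obeys

$$
\delta_{\rm cl}(k)\le\frac{\phi(1)}{k+1}. \tag{4}
$$

One gradient evaluation is also the cost of one time step of Langevin dynamics.

*Results*—The first theorem determines how low QA can go.

**Theorem 1.** *In every model, every schedule has $\epsilon(\tau)>\epsilon_{\rm alg}$. The infimum of $\epsilon(\tau)$ over all runtimes and schedules is $\epsilon_{\rm alg}$. It is approached by pulsed schedules with nonnegative, $p$-dependent $s_p$.*

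In particular, no schedule goes below $\epsilon_{\rm th}$ in a pure model, as the numerics of Ref. [1] suggested for the linear ramp. The second theorem limits the speed.

**Theorem 2.** *There are constants $c,c_0>0$, depending only on $\xi$, such that the following hold for all $\tau\ge1$.*

*(a) Every schedule has $\delta(\tau)\ge c\tau^{-2}$. The linear ramp has $\delta(\tau)\ge c\tau^{-2/3}$.*

*(b) If $a_2>0$, every schedule with $s_2\ge0$ has $\delta(\tau)\ge c\tau^{-1}$, and the linear ramp has $\delta(\tau)\ge c\tau^{-1/3}$.*

*(c) If $a_3>0$, every schedule with $s_3\ge0$ has $\delta(\tau)\ge c\tau^{-1}/\mathcal X$, and the linear ramp has $\delta(\tau)\ge c\tau^{-1/3}/\mathcal X$, where*

$$
\mathcal X=1+\int_0^\tau\max\{0,-C(\tau,u)\}\,du .
$$

*(d) In every model, the linear ramp of duration $\tau$ satisfies*

$$
\sqrt{\delta(\tau)\,\delta(\tau-c_0\tau^{1/3})}\ \ge\ c\tau^{-1/3}.
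$$

Combining (a) and (b) with Eq. (4) gives the following comparison.

| Model | Quantum schedule of duration $\tau$ | Gradient evaluations that reach a lower energy |
|---|---|---|
| any | linear ramp | $O(\tau^{2/3})$ |
| any | any | $O(\tau^2)$ |
| $a_2>0$ | linear ramp | $O(\tau^{1/3})$ |
| $a_2>0$ | any with $s_2\ge0$ | $O(\tau)$ |

The first row covers every quantum protocol simulated in Ref. [1].

Parts (c) and (d) bear on the fitted exponents. Suppose that the linear ramp in the pure three-spin model had $\delta(\tau)\sim\tau^{-\alpha}$ with $\alpha>1/3$, as the fit $\alpha\approx0.51$ suggests. Then the integrated anticorrelation $\mathcal X$ would have to diverge at least as $\tau^{\alpha-1/3}$. The residual energy would also have to fall by a factor of order at least $\tau^{2\alpha-2/3}$ during the last $c_0\tau^{1/3}$ units of time. We have not excluded this combination.

In mixed models, the fits of Ref. [1] refer to the protocol's own limiting energy. If that limit lies above $\epsilon_{\rm alg}$, our bounds do not constrain the fitted exponent, but then a fixed number of gradient evaluations beats QA at all large $\tau$.

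The proofs are in the Supplement. They begin by rewriting Eq. (2) as the motion of one vector in a complex Hilbert space. The quantum history defines an effective landscape on that space. If QA passed $\epsilon_{\rm alg}$, a gradient flow on this landscape would settle into a stable well. We show that in such a well the response to the quantum stage vanishes, which leaves an inconsistent equation for the norm of the vector.

This bound forces any nearly optimal state to have a small gradient. The gradient does not commute with the momentum, or with the gradient at earlier times, and the resulting uncertainty relations give (a) and (d). Parts (b) and (c) come from sum rules that bound the squared response of the gradient by its own mean square.

*Conclusion*—The classical algorithmic threshold is also the exact limit of QA with order-dependent schedules in the spherical models. The advantage over simulated annealing found in Ref. [1] does not extend to message passing, which is polynomially faster than the linear ramp.

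Three questions remain. We have no matching upper bounds on the rates, and the schedules constructed for Theorem 1 are very slow. Without a two-spin term, or when its sign may be reversed, we have not ruled out a speedup of up to quadratic order by a carefully designed schedule. Finally, our speed limits do not cover Ising spins.

**References**

[1] C. L. Baldwin, Reaching states below the threshold energy in spin glasses via quantum annealing, arXiv:2603.23602.

[2] G. Folena, S. Franz, and F. Ricci-Tersenghi, Phys. Rev. X **10**, 031045 (2020).

[3] E. Subag, Following the ground states of full-RSB spherical spin glasses, arXiv:1812.04588.

[4] A. El Alaoui, A. Montanari, and M. Sellke, Optimization of mean-field spin glasses, Ann. Probab. **49**, 2922 (2021), arXiv:2001.00904.

[5] B. Huang and M. Sellke, arXiv:2110.07847 and arXiv:2303.12172.

[6] J. Basso, D. Gamarnik, S. Mei, and L. Zhou, FOCS 2022, arXiv:2204.10306.

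[7] A. Chen, N. Huang, and K. Marwaha, Local algorithms and the failure of log-depth quantum advantage on sparse random CSPs, arXiv:2310.01563.

[8] OpenAI, QAOA attains the SK ground-state energy in the thermodynamic-first limit, preprint (2026), github.com/openai/math.

[9] S. Boulebnane *et al.*, arXiv:2609.40309.

[10] D. Sels and F. Morone, Absence of quantum advantage for approximate spin glass optimization, arXiv:2607.08708.

[11] B. Huang and M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.

[12] M. Sellke, Tight low degree hardness for optimizing pure spherical spin glasses, arXiv:2504.04632.

[13] L. Stella, G. E. Santoro, and E. Tosatti, Phys. Rev. B **72**, 014303 (2005).

[14] L. F. Cugliandolo and G. Lozano, Phys. Rev. B **59**, 915 (1999).

[15] A. Guionnet and C. Mazza, Probab. Theory Relat. Fields **131**, 493 (2005).

[16] C. M. Caves, Phys. Rev. Lett. **54**, 2465 (1985).

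---

## Supplemental material

### S1. Vector form of the dynamics

Let $\mathcal K=\ell^2(\mathbb N;\mathbb C)$, with inner product antilinear in the first argument, and let $e$ be the first basis vector. Fix a linear isometry $V:\bigoplus_p\mathcal K^{\otimes(p-1)}\to e^\perp$ that sends basis vectors to basis vectors. Set

$$
\eta_p(x)=\sqrt{\xi_p'(1)}\,V(x^{\otimes(p-1)}),\qquad \eta=\sum_p\eta_p .
$$

The ranges of different $\eta_p$ are orthogonal, and

$$
\langle\eta_p(x),\eta_p(y)\rangle=\xi_p'(\langle x,y\rangle),\qquad D\eta_p(x)^*\eta_p(y)=\xi_p''(\langle x,y\rangle)\,y. \tag{S1}
$$

The real antisymmetric form $\omega(x,y)=-2\,\mathrm{Im}\langle x,y\rangle$ plays the role of the commutator. It obeys $|\omega(x,y)|\le2\|x\|\|y\|$.

Starting from $v_0=e$ and $\pi_0=ie/2$, solve

$$
\dot v_t=\Gamma\pi_t,\qquad \dot\pi_t=F_t-zv_t,\qquad z=\Gamma\|\pi_t\|^2+\mathrm{Re}\langle v_t,F_t\rangle, \tag{S2}
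$$

where

$$
\zeta_t=\sum_ps_p(t)\eta_p(v_t),\qquad T_ty=y+\int_0^t\omega(y,\zeta_u)\,v_u\,du,\qquad F_t=T_t\zeta_t .
$$

A unique local solution exists by contraction. The quantities $n=\|v_t\|^2-1$ and $m=\mathrm{Re}\langle v_t,\pi_t\rangle$ obey $\dot n=2\Gamma m$ and $\dot m=-zn$, so both remain zero. Hence $F_t$ is bounded on bounded intervals and

$$
\Big|\frac d{dt}\|\pi_t\|\Big|\le\|F_t\|, \tag{S3}
$$

so the solution is global.

Let $\Pi$ be the projection onto $e^\perp$, and define the real-linear map

$$
\Lambda_tx=\Pi x-\int_0^t\omega(x,v_u)\,\zeta_u\,du .
$$

For $y\perp e$ and $t'\le t$, the definitions give

$$
\omega(T_ty,x)=\omega(y,\Lambda_{t'}x)+\int_{t'}^t\omega(y,\zeta_u)\,\omega(v_u,x)\,du. \tag{S4}
$$

**Lemma 1.** *We have $\Lambda_tv_t=\Lambda_t\pi_t=0$, $\omega(\pi_t,v_t)=1$, and $\Lambda_tT_ty=y$ for all $y\perp e$.*

*Proof.* Put $d_t=\Lambda_tv_t$, $\tilde d_t=\Lambda_t\pi_t$ and $w_t=\omega(\pi_t,v_t)-1$. In the definition of $\Lambda_tT_ty$, substitute $\Pi v_u=d_u+\int_0^u\omega(v_u,v_{u'})\zeta_{u'}du'$ and evaluate $\omega(T_ty,v_{u'})$ by (S4) with $t'=u'$. The two double integrals cancel, leaving

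$$
\Lambda_tT_ty-y=\int_0^t\big[\omega(y,\zeta_u)d_u-\omega(y,d_u)\zeta_u\big]du. \tag{S5}
$$

Differentiation gives

$$
\dot d=\Gamma\tilde d,\qquad \dot{\tilde d}=(\Lambda_tT_t\zeta_t-\zeta_t)-zd-w\zeta_t,\qquad \dot w=\omega(\zeta_t,d).
$$

By (S5), this is a homogeneous linear Volterra system. Its initial data vanish, so its solution does too. The last claim then follows from (S5). ∎

For $t\ge t'$, define

$$
C-\tfrac i2R=\langle v_t,v_{t'}\rangle,\qquad \widetilde C-\tfrac i2\widetilde R=\langle\pi_t,v_{t'}\rangle,\qquad K=\|\pi_t\|^2 .
$$

Then $\Xi(t,u)=\langle\zeta_t,\zeta_u\rangle$, and Lemma 1 says

$$
\Pi v_t=\int_0^tR(t,u)\,\zeta_u\,du,\qquad \Pi\pi_t=\int_0^t\widetilde R(t,u)\,\zeta_u\,du. \tag{S6}
$$

Equation (S4) with $x=v_{t'}$ gives the response equation in (2). Taking real inner products with $F_t$ and using (S6) gives the other three. Since (2) is a Volterra system with polynomial nonlinearities, its solution is unique. It is therefore the one just constructed.

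We will often use the inequality $|\mathrm{Im}\,Q^n|\le n|Q|^{n-1}|\mathrm{Im}\,Q|$. In particular, it gives

$$
|\omega(y_t,y'_u)|\le\xi''(1)\,|R(t,u)| \tag{S7}
$$

whenever $u\le t$, $y_t\in\{\zeta_t,\eta(v_t)\}$ and $y'_u\in\{\zeta_u,\eta(v_u)\}$.

### S2. No schedule passes the threshold

Fix $t$ and drop it from $v_t,\pi_t,T_t,\Lambda_t$. Define a real polynomial on $\mathcal K$ by

$$
\mathcal E(x)=\mathrm{Re}\langle\Lambda x,\eta(x)\rangle-2\sum_p\int_0^ts_p(u)\,\mathrm{Im}\,\xi_p(\langle x,v_u\rangle)\,du .
$$

By Lemma 1, $\mathcal E(v)=-\epsilon(t)$. The derivative of the second term in a direction $h$ is

$$
\int_0^t\Big[\omega(\eta(x),\zeta_u)\,\mathrm{Re}\langle h,v_u\rangle+\omega(h,v_u)\,\mathrm{Re}\langle\eta(x),\zeta_u\rangle\Big]du .
$$

Adding the derivative of the first term, we find the gradient with respect to $\mathrm{Re}\langle\cdot,\cdot\rangle$:

$$
\nabla\mathcal E(x)=G(x)+B_xx,\qquad G(x)=T\eta(x),\qquad B_x=D\eta(x)^*\Lambda .
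$$

Lemma 1, (S1) and (S4) imply

$$
\begin{gathered}
B_xv=0,\qquad B_xG(y)=\xi''(\langle x,y\rangle)\,y,\\
\omega(G(x),v)=\omega(G(x),\pi)=0,\qquad \omega(G(x),G(y))=-2\,\mathrm{Im}\,\xi'(\langle x,y\rangle).
\end{gathered}\tag{S8}
$$

Let $L_0=\mathbb Rv$, let $L_{n+1}$ be the real span of $v$ and $G(L_n)$, and let $L$ be the closure of their increasing union. By (S8) and induction, all inner products within $L$ are real. It follows from (S8) and continuity that $\nabla\mathcal E$ maps $L$ into $L$.

**Lemma 2.** *If $x_0$ lies in the real span of $v$ and $G(v)$, then $|\mathcal E(x_0)|\le A(\|x_0\|^2)$.*

*Proof.* Suppose that $\sigma\mathcal E(x_0)>A(\|x_0\|^2)$ for some sign $\sigma$. Constants in this proof may depend on the schedule.

*Step 1: a flow into a well.* Choose $\kappa>0$ and a smooth function $\Phi$ on $[0,\infty)$, growing faster than any polynomial, such that

$$
\Phi(0)=0,\qquad \Phi'\ge\phi+\kappa,\qquad \Phi(\|x_0\|^2)<\sigma\mathcal E(x_0).
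$$

Run gradient ascent on $\sigma\mathcal E(x)-\Phi(\|x\|^2)$ from $x_0$, in an auxiliary time $\theta$:

$$
\dot x_\theta=\sigma\big[G(x_\theta)+B_\theta x_\theta\big]-\mu_\theta x_\theta .
$$

Here $B_\theta=B_{x_\theta}$, $q_\theta=\|x_\theta\|^2$ and $\mu_\theta=2\Phi'(q_\theta)$. The flow stays in $L$. Its objective is positive and increasing, so $q_\theta$ stays in a compact subset of $(0,\infty)$. The flow is therefore global, and $\int_0^\infty\|\dot x_\theta\|^2d\theta<\infty$. For each fixed $Y$, it follows that

$$
\sup_{0\le y\le Y}\|x_\theta-x_{\theta-y}\|\to0\qquad(\theta\to\infty). \tag{S9}
$$

*Step 2: the flow has short memory.* Put $g(\theta,y)=\xi''(\langle x_\theta,x_y\rangle)$, which is real. Let $\rho$ solve

$$
\partial_\theta\rho(\theta,\theta')=-\mu_\theta\rho(\theta,\theta')+\int_{\theta'}^\theta g(\theta,y)\rho(\theta,y)\rho(y,\theta')\,dy,\qquad\rho(\theta',\theta')=1 .
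$$

The solution is a sum over noncrossing pairings [15]:

$$
\rho(\theta,\theta')=e^{-\int_{\theta'}^\theta\mu}\sum_{n\ge0}\int_{\theta'<y_1<\dots<y_{2n}<\theta}\ \sum_{\text{pairings}}\ \prod_{(i,j)}g(y_i,y_j)\,dy. \tag{S10}
$$

This is verified by splitting each pairing at the partner of the last point. There are $\mathrm{Cat}_n\le4^n$ pairings, and $|g(y,y')|\le\phi(q_y)\phi(q_{y'})$ by Cauchy–Schwarz. Hence the series converges and

$$
|\rho(\theta,\theta')|\le e^{-2\kappa(\theta-\theta')}. \tag{S11}
$$

We claim that

$$
x_\theta=\rho(\theta,0)x_0+\sigma\int_0^\theta\rho(\theta,y)\big[G(x_y)+\rho(y,0)B_yx_0\big]dy. \tag{S12}
$$

Call the right side $\tilde x_\theta$. By (S8), $B_yx_0\in\mathbb Rv$, so $B_\theta B_yx_0=0$ and

$$
\sigma B_\theta\tilde x_\theta=\sigma\rho(\theta,0)B_\theta x_0+\int_0^\theta g(\theta,y)\rho(\theta,y)\,x_y\,dy .
$$

Differentiating $\tilde x$, we find that $\Delta=\tilde x-x$ obeys

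$$
\dot\Delta_\theta=(\sigma B_\theta-\mu_\theta)\Delta_\theta+\int_0^\theta g(\theta,y)\rho(\theta,y)\Delta_y\,dy,\qquad\Delta_0=0 .
$$

Thus $\Delta=0$, which proves (S12).

Now take $\theta\to\infty$ along a sequence on which $q_\theta\to q>0$, and put $\mu=2\Phi'(q)>2\phi(q)$. By (S9)–(S12) and dominated convergence,

$$
\|x_\theta-\sigma\chi G(x_\theta)\|\to0,\qquad \chi=\sum_{n\ge0}\mathrm{Cat}_n\frac{\phi(q)^{2n}}{\mu^{2n+1}}<\frac1{\phi(q)}. \tag{S13}
$$

The inequality uses $\sum_n\mathrm{Cat}_n4^{-n}=2$.

*Step 3: the quantum history drops out.* Let $h_\theta(u)=\omega(x_\theta,v_u)$ for $u\le t$. Since $x_\theta$ is bounded, there is a constant $M$ with $|\omega(\eta(x_\theta),\zeta_u)|\le M|h_\theta(u)|$. Apply $\omega(\cdot,v_{t'})$ to (S13), and use (S4) and $|R|\le2$. Uniformly in $t'\le t$,

$$
|h_\theta(t')|\le2\chi M\int_{t'}^t|h_\theta(u)|\,du+o(1).
$$

Grönwall's inequality gives $\sup_u|h_\theta(u)|\to0$, and therefore $G(x_\theta)-\eta(x_\theta)\to0$. Taking norms in (S13) now gives

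$$
q=\chi^2\xi'(q)<\frac{\xi'(q)}{\xi''(q)}\le q,
$$

where the last step holds because every $p\ge2$. This is a contradiction. ∎

Taking $x_0=v$ gives $\delta(t)\ge0$. We next extract a quantitative form. From here on, except in Sec. S3, implied constants depend only on $\xi$. Write $\phi_1=\phi(1)$ and

$$
r_t=T_t\eta(v_t)-2\phi_1v_t .
$$

**Lemma 3.** *For every schedule and every $t$,*

$$
\|r_t\|^2=O(\delta(t)),\qquad \|T_t\eta_p(v_t)\|=O(1),\qquad \|\pi_t\|\,\|r_t\|\ge\phi_1 .
$$

*Proof.* Restrict $\mathcal E$ to the real span of $v$ and $G(v)$. There it is a polynomial of bounded degree in at most two orthonormal coordinates, and Lemma 2 bounds it on the unit disc. Its coefficients are therefore $O(1)$.

The function $U(x)=A(\|x\|^2)-\mathcal E(x)$ is nonnegative on this span, and its first two derivatives are $O(1)$ for $\frac12\le\|x\|\le2$. We have $U(v)=\delta(t)$ and $\nabla U(v)=-r_t$. For a small constant $c>0$, Taylor's theorem gives

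$$
0\le U(v+cr_t)\le\delta(t)-\tfrac c2\|r_t\|^2 .
$$

This proves the first claim. We have also shown that $\|G(v)\|=O(1)$. The whole of this section applies with $(\xi,\eta)$ replaced by one nonzero pair $(\xi_p,\eta_p)$ and $\mathcal E$ by its part of degree $p$, keeping the same trajectory. That gives the second claim.

Finally, (S8) and Lemma 1 give

$$
\omega(v_t,r_t)=0,\qquad\omega(\pi_t,r_t)=-2\phi_1,\qquad\Lambda_tr_t=\eta(v_t). \tag{S14}
$$

The middle identity implies the third claim. ∎

In particular $r_t\neq0$, so $\delta(t)>0$. This is the first statement of Theorem 1.

### S3. Schedules that approach the threshold

We first construct a sequence of real vectors and then realize it with pulses. On real sequences, let $W_p(x)=\langle x,\eta_p(x)\rangle$ and $W=\sum_pW_p$. Then $\nabla W(x)=\eta(x)+\mathsf Bx$, where $\mathsf B=D\eta(x)^*$. If $x$ has nonnegative entries, so do $\eta(x)$ and $\mathsf B$.

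On the sphere $\|x\|^2=q$, start from a nonnegative vector and iterate

$$
x\mapsto\sqrt q\,\frac{x+h\nabla W(x)}{\|x+h\nabla W(x)\|}
$$

with a small fixed $h>0$. This preserves nonnegativity. Put $\mu=\langle x,\nabla W\rangle/q\ge0$. Each step increases $W$ by at least a constant times $\|\nabla W-\mu x\|^2$. Since $W$ is bounded on the sphere, $\nabla W-\mu x\to0$.

By (S1), $\mathsf B\eta(x)=\phi(q)^2x$. The numbers $u_n=\langle x,\mathsf B^nx\rangle\ge0$ therefore satisfy, for each fixed $n$,

$$
u_{n+2}-\mu u_{n+1}+\phi(q)^2u_n\to0
$$

along the iteration. A diagonal subsequence gives a nonnegative solution of the exact recurrence with $u_0=q$. If the limiting $\mu$ were less than $2\phi(q)$, the characteristic roots would be nonreal and this solution would change sign. Hence $\liminf\mu\ge2\phi(q)$.

Fix an integer $J$, let $q_j=j/J$, and start at $\sqrt{q_1}\,e$, where $W=0$. On the sphere $\|x\|^2=q_j$, iterate until $\mu\ge2\phi(q_j)-1/J$, and then dilate to the next sphere. The function $\lambda\mapsto W(\lambda x)$ is convex for $\lambda\ge0$, so the dilation gains at least $(\sqrt{q_{j+1}/q_j}-1)q_j\mu$. After finitely many steps we obtain a unit vector with

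$$
W\ge\frac1J\sum_{j=1}^{J-1}\big(\sqrt{j(j+1)}-j\big)\big(2\phi(q_j)-1/J\big).
$$

The right side tends to $A(1)$ as $J\to\infty$.

Dilations do not change the unit vector $x/\sqrt q$. The $l$th ascent step moves it along a great circle, in the direction of the tangential gradient $g_l$ of $\sum_pq^{p/2}W_p$, through an angle $\beta_l\|g_l\|$ with $\beta_l\ge0$. We implement this step by a kick of duration $\gamma^l$ with $s_p=q^{p/2}$, followed by a drift with $\int\Gamma=\beta_l\gamma^{-l}$.

Let $\gamma\to\infty$ with the finite sequence of steps fixed. Write $v^m,\zeta^m$ for the constant values of $v,\zeta$ during kick $m$. We claim that after step $l$, the vector $v$ converges to the corresponding real iterate, and

$$
\|\pi\|=O(\gamma^l),\qquad\omega(v,v^m)=O(\gamma^{-m}),\qquad\omega(\pi,v^m)=O(\gamma^{l-m})\qquad(m\le l). \tag{S15}
$$

Assume this after step $l-1$. By (S6), $\Pi v=\sum_m\alpha_m\zeta^m$ with $\alpha_m=\gamma^m\omega(v,v^m)=O(1)$. The overlaps $\langle v,v^m\rangle$ become real, so

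$$
\gamma^m\omega(\eta_p(v),\zeta^m)\,v^m=\alpha_mD\eta_p(v)^*\zeta^m+o(1).
$$

Summing over $m$, the constant force during kick $l$ is

$$
F=\sum_ps_p\big[\eta_p(v)+D\eta_p(v)^*v\big]+o(1).
$$

The kick adds $\gamma^l(F-zv)$ to $\pi$, so afterwards $\gamma^{-l}\pi\to g_l$. For $m<l$, (S4) and (S7) give $\omega(F-zv,v^m)=O(\gamma^{-m})$. Also $\omega(\pi,v^l)=1$. The drift then acts as

$$
v\mapsto v\cos\vartheta+\frac\pi{\|\pi\|}\sin\vartheta,\qquad \pi\mapsto\pi\cos\vartheta-\|\pi\|v\sin\vartheta,\qquad\vartheta=\beta_l\gamma^{-l}\|\pi\| .
$$

This produces the next iterate in the limit and establishes (S15).

Expanding Eq. (3) in the small imaginary parts of the overlaps gives

$$
-\epsilon(\tau)=\sum_m\alpha_m\,\mathrm{Re}\langle\eta(v),\zeta^m\rangle+o(1)=\mathrm{Re}\langle v,\eta(v)\rangle+o(1).
$$

Taking $\gamma\to\infty$ and then $J\to\infty$ completes the proof of Theorem 1. ∎

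### S4. Speed limits

**Part (a).** Lemma 3 gives $\|F_t\|=O(1)$ and $\delta(t)\ge c/K(t)$. By (S3), $K(\tau)=O(\tau^2)$, which proves the general bound.

For the linear ramp, put $s=t/\tau$. Differentiating Eq. (3) and using (S6) gives $\dot\epsilon=-\Gamma\,\mathrm{Re}\langle\pi_t,T_t\eta(v_t)\rangle$. Also $\dot K=2s\,\mathrm{Re}\langle\pi_t,T_t\eta(v_t)\rangle$. Hence

$$
\frac d{dt}\Big[\tfrac12(1-s)K+s\epsilon\Big]=\frac1\tau\Big(\epsilon-\tfrac12K\Big).
$$

Lemma 2 gives $|\epsilon|\le A(1)$, so $\int_0^\tau K\,dt=O(\tau)$. Put $M=\tau^{1/3}$. At some time in $[\tau-M,\tau]$, we must have $K=O(\tau/M)=O(M^2)$. By (S3),

$$
\|\pi_t\|=O(M)\qquad\text{for all }t\in[\tau-M,\tau]. \tag{S16}
$$

Thus $\delta(\tau)\ge c\tau^{-2/3}$. ∎

**The end of the linear ramp.** The remaining parts use estimates on $I=[\tau-c_0M,\tau]$, where $c_0\le\frac12$ is a small constant. For $t'\le t$ in $I$, put

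$$
b(t,t')=\int_{t'}^t\Gamma\le\frac{c_0^2}{2M}.
$$

By (S16), $\int_I|z|=O(M)$. As long as $|\widetilde R|\le2$ for pairs of times in $I$, we have $|R|\le2b$ and, by (S7), $|\Sigma|\le2\phi_1^2b$. Equation (2) then gives $\widetilde R=1+O(c_0)$. For small $c_0$, continuity extends this to all of $I$, so

$$
R(t,t')=(1+O(c_0))\,b(t,t'). \tag{S17}
$$

For any schedule, define $k(u)=\omega(r_\tau,v_u)$. By (S4),

$$
k(u)=\int_u^\tau\omega(\eta(v_\tau),\zeta_{u'})R(u',u)\,du'-2\phi_1R(\tau,u).
$$

For the linear ramp and $u\in I$, (S7) and (S17) show that this equals $-(2\phi_1+O(c_0))\,b(\tau,u)$, where $b(\tau,u)=(\tau-u)^2/2\tau$. Moreover $\|v_\tau-v_u\|=O(Mb)=O(c_0)$. Fixing $c_0$ small enough, we obtain

$$
\int_Ik(u)^2du\ge c\tau^{-1/3},\qquad s(u)\ge\tfrac12,\quad C(\tau,u)\ge\tfrac12\quad(u\in I). \tag{S18}
$$

**Part (b).** Write $r=r_\tau$ and $v=v_\tau$. For any schedule, the last identity in (S14) reads

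$$
\Pi r=\eta(v)+\int_0^\tau k(u)\,\zeta_u\,du. \tag{S19}
$$

Apply $\omega(\eta_2(r),\cdot)$ to both sides. Since $\xi_2'(Q)=a_2Q$ and $\omega(r,v)=0$, we obtain the sum rule

$$
a_2\int_0^\tau s_2k^2\,du=\omega(\eta_2(r),r)\le2\sqrt{a_2}\,\|r\|^2. \tag{S20}
$$

Together with (S18) and Lemma 3, this proves the bound for the linear ramp.

For a general schedule with $s_2\ge0$, pair (S19) with $\eta_2(v)$:

$$
\langle\eta_2(v),r\rangle=a_2\Big(1+\int_0^\tau s_2\,k\,Q(\tau,u)\,du\Big).
$$

Since $|Q|\le1$, Cauchy–Schwarz and (S20) give

$$
1\le\frac{\|r\|}{\sqrt{a_2}}+\Big(\tau\int_0^\tau s_2k^2du\Big)^{1/2}=O(\sqrt\tau\,\|r\|).
$$

Lemma 3 then gives $\delta(\tau)\ge c/\tau$. ∎

**Part (c).** Let $\eta_3(x,y)$ be the symmetric bilinear map with $\eta_3(x,x)=\eta_3(x)$. Put $m(u)=\mathrm{Re}\langle r,v_u\rangle$, evaluate $C$ and $R$ at $(\tau,u)$, and abbreviate $[g]=\xi_3'(1)\int_0^\tau s_3g\,du$. From (S6), (S19) and the definition of $T_\tau$,

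$$
\begin{aligned}
\omega(\eta_3(r,v),r)&=[k^2C+kmR],\\
\omega(\eta_3(r,r),v)&=[2kmR],\\
\mathrm{Re}\langle T_\tau\eta_3(v)-\eta_3(v),r\rangle&=[2mCR],\\
\mathrm{Re}\langle\eta_3(r,v),v\rangle&=[mCR-kR^2/4],\\
\mathrm{Re}\langle\eta_3(v),r\rangle&=\xi_3'(1)+[kC^2-kR^2/4].
\end{aligned}
$$

The first two left sides are $O(\|r\|^2)$, so $[k^2C]=O(\|r\|^2)$. Since $k^2\le4\|r\|^2$, it follows that

$$
[k^2|C|]=O(\mathcal X\|r\|^2).
$$

With (S18) and Lemma 3, this proves the bound for the linear ramp.

The last three left sides are $O(\|r\|)$ by Lemma 3, so $\xi_3'(1)+[kC^2]=O(\|r\|)$. Cauchy–Schwarz now gives $1=O(\sqrt{\tau\mathcal X}\,\|r\|)$, and Lemma 3 gives the general bound. ∎

**Part (d).** This is a two-time uncertainty relation, of the kind behind the standard quantum limit for position measurements [16]. Let $t'=\tau-c_0M$ and $b=b(\tau,t')=c_0^2/2M$. Define

$$
j(u)=\omega(v_u,r_{t'}),\qquad \ell(u)=\omega(\pi_u,r_{t'}).
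$$

By (S2), (S4) and (S14), we have $j(t')=0$, $\ell(t')=-2\phi_1$, and

$$
\frac{dj}{du}=\Gamma\ell,\qquad\frac{d\ell}{du}=-zj+\omega(\zeta_u,\eta(v_{t'}))+\int_{t'}^u\Sigma(u,u')j(u')\,du'.
$$

The source term is $O(b)$ by (S7) and (S17). The continuity argument used for (S17) gives $\ell=-2\phi_1+O(c_0)$ on $I$. Hence $j=O(b)$ on $I$, and $j(\tau)=-(2\phi_1+O(c_0))b$. Using (S4) and (S7) once more,

$$
\begin{aligned}
\omega(r_\tau,r_{t'})&=\omega(\eta(v_\tau),\eta(v_{t'}))+\int_{t'}^\tau\omega(\eta(v_\tau),\zeta_u)\,j(u)\,du-2\phi_1j(\tau)\\
&\ge(3\phi_1^2-O(c_0))\,b .
\end{aligned}
$$

For small $c_0$, we get $\|r_\tau\|\|r_{t'}\|\ge\phi_1^2b$. Lemma 3 completes the proof of Theorem 2. ∎

### S5. The classical algorithm

Put $H=-H_0$, which has the same law as $H_0$. We use the state evolution theorem of Ref. [4] (Proposition 3.1 in the arXiv version), specialized to affine updates. For deterministic coefficients $\alpha_{jl}$, set

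$$
m^j=\alpha_{j0}\mathbf 1+\sum_{l=1}^j\alpha_{jl}g^l,\qquad g^{j+1}=\nabla H(m^j)-\sum_{l=1}^j\alpha_{jl}\,\xi''(q_{j,l-1})\,m^{l-1},
$$

where $q_{jl}$ is the limit of $m^j\cdot m^l/N$. The theorem states that the empirical first and second moments of $g^1,g^2,\dots$ converge in probability to those of a centered Gaussian vector. The covariance of its entries $j+1$ and $l+1$ is $\xi'(q_{jl})$. This determines the $q_{jl}$ recursively.

Following Ref. [4], let $q_j=(j+1)/(k+1)$ for $-1\le j\le k$, and let $\Delta_j=\xi'(q_j)-\xi'(q_{j-1})$. Choose

$$
m^0=\sqrt{q_0}\,\mathbf 1,\qquad m^{j+1}=m^j+\sqrt{q_0/\Delta_j}\,(g^{j+1}-g^j),\qquad g^0=0 .
$$

Induction gives $q_{jl}=q_{\min(j,l)}$. Thus $|m^k|^2/N\to1$, and computing $m^k$ takes $k$ gradient evaluations.

To find the energy, apply the theorem with one further evaluation at $\lambda m^k$:

$$
\frac1N\,m^k\cdot\nabla H(\lambda m^k)\to\sum_{l=1}^k\alpha_{kl}\big[\xi'(\lambda q_{l-1})+\lambda q_{l-1}\xi''(\lambda q_{l-1})\big].
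$$

Both sides are polynomials in $\lambda$ of bounded degree, so the convergence is locally uniform. Integrating over $[0,1]$ and using Cauchy–Schwarz,

$$
\frac{H(m^k)}N\to\sum_{l=1}^k\alpha_{kl}\,\xi'(q_{l-1})=\sum_{j=0}^{k-1}\sqrt{q_0\Delta_j}\ \ge\int_0^{k/(k+1)}\!\phi\ \ge A(1)-\frac{\phi(1)}{k+1}.
$$

By the same local uniformity, rescaling $m^k$ onto the sphere does not change the limit. This proves Eq. (4). ∎

### S6. Pulsed schedules at finite size

**Proposition.** *Fix a pulsed schedule, and use in Eq. (1) the function $z(t)$ determined by Eq. (2). At time $\tau$, as $N\to\infty$,*

$$
\mathbb E\langle H_0\rangle/N\to\epsilon(\tau),\qquad\mathbb E\langle|\hat X|^2\rangle/N\to1 .
$$

*Proof.* A kick multiplies the wavefunction by a polynomial phase, and a drift has a quadratic generator. Both preserve Schwartz space. Hold $z(\cdot)$ fixed and regard the kick areas $\gamma_{lp}=\int_{\text{kick }l}s_p$ as variables. The Heisenberg operators, and hence the expectations above, are polynomials in $\gamma$ of degree bounded independently of $N$. It is therefore enough to prove convergence of their coefficients, and we may work with formal power series.

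Pass to the interaction picture of the quadratic part of Eq. (1). Let $a$ run over the kicks on the forward and backward branches, with signs $\sigma_a=\pm1$, and over the final time $\ast$, with $\gamma_{\ast p}=0$. By Wick's theorem, contour-ordered expectations are those of $N$ independent formal Gaussian vectors $x_j=(x_{ja})_a$ with a fixed covariance $Q^0$. Averaging over the disorder inserts the weight $e^{NS(\hat Q)}$, where

$$
\hat Q=\frac1N\sum_jx_jx_j^{\mathsf T},\qquad S(\hat Q)=-\frac12\sum_{a,b,p}\sigma_a\sigma_b\gamma_{ap}\gamma_{bp}\,\xi_p(\hat Q_{ab}).
$$

By unitarity, this weight has mean one.

The joint cumulant of $n$ polynomials in $\hat Q$ is $N^{1-n}$ times a polynomial in $1/N$. Indeed, only assignments of site indices that connect all $n$ arguments contribute, which removes at least $n-1$ free indices. The weighted mean of a polynomial $\mathcal O(\hat Q)$ is

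$$
\sum_{n\ge0}\frac{N^n}{n!}\,\mathrm{cum}(\mathcal O,\underbrace{S,\dots,S}_{n}),
$$

so it converges coefficientwise. The same expansion with two observables shows that weighted covariances tend to zero. Gaussian integration by parts then shows that the limiting mean $Q$ of $\hat Q$ satisfies

$$
Q=Q^0-Q^0\,\mathsf M(Q)\,Q,\qquad \mathsf M(Q)_{ab}=\sigma_a\sigma_b\sum_p\gamma_{ap}\gamma_{bp}\,\xi_p'(Q_{ab}). \tag{S21}
$$

This equation has a unique power-series solution, since $\mathsf M=O(\gamma^2)$.

Now solve (S2) with the same fixed $z(\cdot)$. Its Gram matrix is polynomial in $\gamma$. Consider one oscillator coupled through $-\hat X\hat\zeta_t$ to a free boson field with vacuum correlations $\langle\zeta_t,\zeta_u\rangle$. Its Heisenberg equations are linear, and applying them to the vacuum gives exactly (S2). Averaging over the field inserts the weight $\exp(-\frac12x^{\mathsf T}\mathsf Mx)$, with $\mathsf M$ evaluated at the contour-ordered Gram matrix of the $v_t$. That matrix therefore solves (S21), and so it equals $Q$.

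Finally, integration by parts in the disorder gives

$$
\mathbb E\langle H_0\rangle/N\to-i\sum_{a,p}\sigma_a\gamma_{ap}\,\xi_p(Q_{a\ast}).
$$

Combining the two branches turns this into Eq. (3). At the actual kick areas, $Q_{\ast\ast}=\|v_\tau\|^2=1$. ∎
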